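**Highlights**

Claude

*Autonomous unpublished manuscript*

- Minimax regret over $M$ risk engines admits a polynomial-time approximation with ratio $1+\sqrt{M+1}$.
- Under randomized ETH, no polynomial-time algorithm attains ratio $M^{1/2-\varepsilon}$.
- That conditional bound holds for explicit one-scenario engines and survives an inverse-polynomial relaxation of the validation tolerance.
- Under the same hypothesis, min-max regret linear programming also has exponent $1/2$.

# Minimax-Regret Portfolio Optimization Has Approximation Exponent One Half under Randomized ETH

**Abstract**

Validation-calibrated portfolio optimization minimizes worst-case Expected Shortfall regret over a polytope of convex combinations of $M$ risk engines. The known exact method lists the extreme points of this polytope, whose number can be exponential. We determine the best approximation exponent available in polynomial time, assuming that Clique has no randomized fixed-parameter algorithm. This assumption follows from the randomized Exponential Time Hypothesis (ETH). Our main theorem is that, for every $\varepsilon>0$, no randomized polynomial-time algorithm finds a portfolio whose worst-case regret is within a factor $M^{1/2-\varepsilon}$ of the optimum. The bound holds with one scenario per engine, returns in $[-1,1]$, and $O(M)$ assets and audit portfolios. It persists if the algorithm is judged only on combinations that fit the audits exactly, while its competitor must cover tolerance $M^{-2}$. An unconditional deterministic algorithm with ratio $1+\sqrt{M+1}$ matches the exponent. Both results extend to min-max regret linear programming with polyhedral cost uncertainty.

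*Keywords:* Expected Shortfall, minimax regret, model validation, hardness of approximation, scenario reduction

## 1. Introduction

An investor who holds several risk models can use validation data to discard implausible combinations of them and then hedge against those that remain. Fan (n.d.) formalizes this procedure for Expected Shortfall (ES). Audit portfolios cut a polytope out of the simplex of engine weights, and the investor minimizes worst-case regret over that polytope. The formulation extends relative robust CVaR optimization (Huang et al., 2010). Fan solves it by linear programming over all extreme points, identifies their enumeration as the main bottleneck, and leaves open how to avoid it.

The underlying question is an old one in robust optimization. Min-max regret linear programming is strongly NP-hard already for interval costs (Averbakh and Lebedev, 2005). For interval or centrally symmetric uncertainty, however, optimizing at the center gives ratio two (Kasperski and Zieliński, 2006; Conde, 2012). For a finite scenario list, optimizing at the mean gives a ratio equal to the length of the list (Aissi et al., 2009). Mastin et al. (2015) prove NP-hardness under general convex uncertainty. The strongest inapproximability bound that we know for linear programs is a constant near $1.028$, obtained for interval costs under the Unique Games Conjecture (arXiv:2612.24935).

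These results leave a wide gap for the asymmetric polytopes that validation produces. We close it at the level of the exponent. Our contributions are as follows.

(i) Unless Clique has a randomized fixed-parameter algorithm, no randomized polynomial-time algorithm attains ratio $M^{1/2-\varepsilon}$ for any $\varepsilon>0$ (Theorem 6.1). The instances are explicit linear programs, and $M$ counts every variable in the description of the ambiguity set.

(ii) The same conditional bound holds when the algorithm faces tolerance zero and is compared with the optimum at tolerance $M^{-2}$, for returns in $[-1,1]$. Moving the boundary of the acceptance set within this range therefore does not remove the difficulty.

(iii) Unconditionally, polynomially many scenarios can replace the extreme points and give ratio $1+\sqrt{M+1}$ (Theorem 3.1).

(iv) Under the assumption in (i), the exponent $1/2$ is also exact for min-max regret linear programming, measured in the number of variables (Corollary 6.2).

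The lower bound concerns finding a portfolio, which differs from evaluating one. Evaluating regret is a convex maximization problem, and hardness results for such problems are known (Bellare and Rogaway, 1995; Knauer et al., 2015). They do not settle our question, since a near-optimal decision can be easy to find without being easy to evaluate. The bound also differs from that of Ben-Tal et al. (2020), who show that polynomially many points cannot dominate certain uncertainty sets within a factor $m^{1/2-\varepsilon}$ in dimension $m$. Their result limits one method, whereas ours applies to every algorithm.

The proof uses several established tools. These are fingerprint and vector encodings from parameterized complexity (Karthik et al., 2019; Lin, 2021), linearized polynomials (Gabidulin, 1985), restricted isometries (Rudelson and Vershynin, 2008), isolation (Valiant and Vazirani, 1986), and conditioning in lifted linear programs (Sherali and Adams, 1990). The main work is to build a linear system that produces a gap of nearly $K$ on nearly $K^2$ nonnegative output variables. We then iterate the system so that its many auxiliary variables are paid for only once. The algorithm combines the same lifting with the determinant argument of Kiefer and Wolfowitz (1960). Barvinok (2012, Lemma 3.1) gives a related existence result for norming sets.

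Section 2 fixes the problem and the complexity assumption. Section 3 gives the algorithm. Sections 4 and 5 construct and amplify the linear system, and Section 6 turns it into a portfolio problem. Section 7 discusses limitations and concludes.

## 2. Portfolio environment and computational assumption

### 2.1. Engines and acceptance set

Let $\Delta_n$ denote the probability simplex in $\mathbb R^n$, and fix a rational level $\alpha\in(0,1)$. An instance consists of the following rational data:

- a nonempty polytope $\mathcal X\subseteq\Delta_n$, given by linear constraints;
- $M$ engines, each a finite law for the return vector $R$, with risk functions $f_m(x)=\mathrm{ES}^{(m)}_\alpha(-x^\top R)$;
- audit portfolios $b_1,\dots,b_J\in\mathcal X$, estimated audit risks $\hat\theta\in\mathbb R^J$, and a tolerance $\tau\ge0$.

Put $A_{jm}=f_m(b_j)$, and let $\operatorname{rng}(z)=\max_jz_j-\min_jz_j$. The acceptance set is
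$$
\mathcal Q_\tau=\{q\in\Delta_M:\operatorname{rng}(Aq-\hat\theta)\le\tau\}.
$$
In Fan (n.d.), $\tau=\delta+2e_T$ is the sum of a governance tolerance and a statistical radius. Emptiness of $\mathcal Q_\tau$ can be tested by linear programming, and we assume that the set is nonempty.

### 2.2. Regret and approximation ratio

For $f_q=\sum_mq_mf_m$, define
$$
r_q(x)=f_q(x)-\min_{y\in\mathcal X}f_q(y),\qquad
F_\tau(x)=\max_{q\in\mathcal Q_\tau}r_q(x),\qquad
V_\tau=\min_{x\in\mathcal X}F_\tau(x).
$$
An algorithm has *ratio* $\varrho$ if it returns $\hat x\in\mathcal X$ with $F_\tau(\hat x)\le\varrho V_\tau$. A randomized algorithm must do so with probability at least $2/3$.

Given a list $q^1,\dots,q^N\in\Delta_M$, one can minimize $\max_jr_{q^j}(x)$ with $N+1$ linear programs of polynomial size (Rockafellar and Uryasev, 2002; Fan, n.d., equations (7.14)–(7.15)).

### 2.3. Assumption

**Assumption 2.1 (Hardness of Clique).** *There is no bounded-error randomized algorithm that decides whether a $\nu$-vertex graph has a clique of size $t$ in time $g(t)\nu^c$, where $g$ is computable and $c$ is independent of $t$.*

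Randomized ETH states that 3-SAT has no bounded-error subexponential-time algorithm. It implies Assumption 2.1 through the reduction of Chen et al. (2006). Only the lower bounds use this assumption.

## 3. Scenario reduction without extreme points

### 3.1. A lifted acceptance set

Write $\mathcal Q=\mathcal Q_\tau$. Use $\mathbf 1^\top q=1$ to make all its inequalities homogeneous. Compute a rational basis of the linear span of $\mathcal Q$, whose dimension is $D\le M$, and discard the inequalities that vanish on this span. In the new coordinates,
$$
\mathcal Q=\{q\in\mathbb R^D:g_j^\top q\ge0\ (j\le N),\ e^\top q=1\},\qquad N\le M+J^2.
$$
The inequalities include nonnegativity of the original weights. Hence the cone $\{q:g_j^\top q\ge0\text{ for all }j\}$ consists exactly of the nonnegative multiples of points of $\mathcal Q$. Define
$$
\mathcal Y=\{Y\succeq0:e^\top Ye=1,\ g_i^\top Yg_j\ge0\text{ for all }i,j\}.
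$$
This convex set contains $qq^\top$ for every $q\in\mathcal Q$.

**Lemma 3.1 (Enclosing ellipsoid).** *One can compute in polynomial time a positive definite $Y\in\mathcal Y$ such that $q^\top Y^{-1}q\le D+1$ for all $q\in\mathcal Q$.*

*Proof.* The set $\mathcal Y$ is bounded, since in the original coordinates its matrices have nonnegative entries that sum to one. Averaging $qq^\top$ over $D$ linearly independent rational points in the relative interior of $\mathcal Q$ gives a strictly feasible matrix of polynomial size. The ellipsoid method (Grötschel et al., 1988) therefore finds $Y\in\mathcal Y$ maximizing $\log\det Y$ to within $1/(10D^2)$.

Suppose that $q^\top Y^{-1}q>D+1$ for some $q\in\mathcal Q$, and put $s=1/(4D^2)$. Replacing $Y$ by $(1-s)Y+sqq^\top$ increases $\log\det$ by at least
$$
(D-1)\log(1-s)+\log(1+sD)\ge s-\tfrac32s^2D^2\ge\frac1{8D^2},
$$
a contradiction. ∎

Each $Yg_j$ is a nonzero element of the cone. We may thus define the scenarios
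$$
q^j=\frac{Yg_j}{e^\top Yg_j}\in\mathcal Q,\qquad j=1,\dots,N.
$$

**Lemma 3.2 (Control of nonnegative forms).** *If $u^\top q\ge0$ on $\mathcal Q$ and $u^\top q^j\le U$ for every $j$, then $u^\top q\le\frac U2(1+\sqrt{D+1})$ on $\mathcal Q$.*

*Proof.* By Farkas' lemma, $u=\sum_j\beta_jg_j$ with $\beta_j\ge0$. Therefore
$$
u^\top Yu=\sum_j\beta_j(e^\top Yg_j)\,u^\top q^j\le U\,e^\top Yu.
$$
The vector $v=u-\frac U2e$ consequently satisfies $v^\top Yv\le U^2/4$. By Cauchy–Schwarz and Lemma 3.1, $u^\top q-\frac U2=v^\top q\le\frac U2\sqrt{D+1}$. ∎

### 3.2. Approximation guarantee

**Theorem 3.1 (Upper bound).** *A deterministic polynomial-time algorithm has ratio $1+\sqrt{M+1}$ on every instance with $\mathcal Q_\tau\ne\emptyset$.*

*Proof.* Let $\hat x$ minimize $\max_jr_{q^j}(x)$, so that this maximum is at most $V_\tau$. Let $x^*$ attain $V_\tau$, and consider the linear form
$$
u(q)=V_\tau\,e^\top q+f_q(\hat x)-f_q(x^*).
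$$
On $\mathcal Q$ we have $u(q)=V_\tau+r_q(\hat x)-r_q(x^*)\ge r_q(\hat x)\ge0$. At each $q^j$ we have $u(q^j)\le2V_\tau$. Lemma 3.2 completes the proof. ∎

## 4. A linear system that disperses false fingerprints

### 4.1. Parameters

Consider a graph with $t\ge2$ parts $W_0,\dots,W_{t-1}$, each with at most $\nu$ vertices. Let $E_{ij}\subseteq W_i\times W_j$ be its edge sets. From now on, a *clique* is a tuple $w=(w_0,\dots,w_{t-1})$ with $(w_i,w_j)\in E_{ij}$ for all $i<j$. Ordinary Clique reduces to this form by taking $t$ copies of the vertex set.

Fix $\varepsilon\in(0,1/2)$, and put $B=\lceil5/\varepsilon\rceil$ and $\lambda=\lceil\log_2\nu\rceil$. Let $K$ be the least power of two with $K\ge\lambda^B$, and let $k$ be the least integer with $K^k\ge\nu^B$. Set
$$
G=K^k,\qquad L=K\lambda^5,\qquad\gamma=\lambda^3/K,\qquad M=\nu^4(LK)^k.
$$
Throughout, $\nu$ exceeds a computable threshold that depends on $t$ and $\varepsilon$. In particular, we assume
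$$
2^t\le\lambda,\qquad K^{2t+5}\le\nu,\qquad64kK\le\nu. \tag{4.1}
$$
Graphs below the threshold can be handled by exhaustive search in time that depends only on $t$ and $\varepsilon$. Since both $\nu$ and $\lambda^k$ are at most $G^{1/B}$,
$$
\nu^4G^2\le M\le G^{2+9/B}\le\nu^{3B+3}. \tag{4.2}
$$
The last exponent does not depend on $t$.

### 4.2. Fingerprints

Let $\mathbb F$ be the field with $K$ elements, and put $\psi(x)=(-1)^{\operatorname{Tr}x}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Let $\Sigma=\mathbb F^\ell$, with $\ell$ minimal subject to $K^\ell\ge\nu$. Then $\ell\le\lambda$ and $|\Sigma|\le K\nu$. Identify each $W_i$ with a subset of $\Sigma$.

For any tuple $u=(u_0,\dots,u_{t-1})$ of vectors over $\mathbb F$, define
$$
P_u(b)=\sum_{i=0}^{t-1}b^{2^i}u_i,\qquad b\in\mathbb F.
$$
If $u\ne u'$, then $P_u(b)=P_{u'}(b)$ for at most $2^{t-1}$ values of $b$.

Draw $a_1,\dots,a_L$ independently and uniformly from $\Sigma$. The $r$th *fingerprint* of $w\in\Sigma^t$ is
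$$
y_r(w)=\sum_{i=0}^{t-1}(a_r\cdot w_i)^{2^{-i}}\in\mathbb F,
$$
where the exponent $2^{-i}$ denotes the inverse of the automorphism $x\mapsto x^{2^i}$. The trace is invariant under this automorphism, so
$$
\psi\big(b\,y_r(w)\big)=\psi\big(a_r\cdot P_w(b)\big). \tag{4.3}
$$
Thus a fingerprint takes only $K$ values, and its Fourier character at $b$ can be read from the single vector $P_w(b)$.

Below, $\|\cdot\|$ is the Euclidean norm, and $\mathbb E$ is the uniform average over the indicated index.

**Lemma 4.1 (Sampled characters).** *With probability at least $1-\nu^{-2}$, every $v\in\mathbb R^\Sigma$ satisfies*
$$
\mathbb E_r\Big(\sum_\sigma v(\sigma)\psi(a_r\cdot\sigma)\Big)^2\le4\Big(\|v\|^2+\frac{\|v\|_1^2}K\Big). \tag{4.4}
$$

*Proof.* We use the restricted isometry theorem in the form given by Foucart and Rauhut (2013, Theorem 12.31). Take an orthonormal system of $N$ functions bounded by one, and sample it at $L\ge Cs\ln^4N$ independent points, where $C$ is an absolute constant. With probability at least $1-N^{-\ln^3N}$, the sampling matrix $\Phi$, normalized by $L^{-1/2}$, satisfies $\|\Phi v\|^2\le2\|v\|^2$ for all $s$-sparse $v$.

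Apply this to the characters of $\Sigma$, with $s=K$ and $\ln|\Sigma|\le2\lambda$. For general $v$, sort the coordinates by decreasing magnitude and split them into blocks of size $K$. Each block after the first has Euclidean norm at most $K^{-1/2}$ times the $\ell_1$-norm of the preceding block. Hence $\|\Phi v\|\le\sqrt2(\|v\|+\|v\|_1/\sqrt K)$, and squaring gives (4.4). ∎

### 4.3. The pinned system

Fix a *pin* $(r_0,y_0)\in[L]\times\mathbb F$. It represents the claim that some clique has $y_{r_0}(w)=y_0$. For $s\in\mathbb F$, define the $\mathbb F$-linear map
$$
H_s:\Sigma\to\mathbb F^2,\qquad H_s\sigma=\Big(a_{r_0}\cdot\sigma,\ \sum_{j=1}^{\ell}\sigma_js^{j-1}\Big),
$$
and apply it componentwise to tuples. Two distinct tuples have the same image for at most $\lambda$ values of $s$. Moreover, $H_sP_w(b)=P_{H_sw}(b)$. Put
$$
U=\Big\{u\in(\mathbb F^2)^t:\sum_i(u_{i,1})^{2^{-i}}=y_0\Big\}.
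$$
Then $H_sw\in U$ if and only if $y_{r_0}(w)=y_0$.

The *pinned system* has a scalar variable $\omega\ge0$ and the following nonnegative vectors:

- $\mu_i$ on $W_i$, and $\mu_{ij}$ on $E_{ij}$ for $i<j$;
- $\rho_s$ on $U$ for $s\in\mathbb F$;
- $\kappa_b$ on $\Sigma$ for $b\in\mathbb F$;
- the *outputs* $\pi_r$ on $\mathbb F$ for $r\in[L]$.

We regard these vectors as measures. Let $I$ range over the singletons and pairs of indices, of which there are at most $t^2$. The equations, imposed coordinatewise, are:

(E1) Every vector has total mass $\omega$.

(E2) The two marginals of $\mu_{ij}$ are $\mu_i$ and $\mu_j$.

(E3) For all $s$ and $I$, the $I$-marginal of $\rho_s$ is the image of $\mu_I$ under $H_s$.

(E4) For all $s$ and $b$, the image of $\rho_s$ under $u\mapsto P_u(b)$ is the image of $\kappa_b$ under $H_s$.

(E5) For all $r$ and $b$, $\ \sum_y\pi_r(y)\psi(by)=\sum_\sigma\kappa_b(\sigma)\psi(a_r\cdot\sigma)$.

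The system is homogeneous and has coefficients in $\{0,\pm1\}$. For large $\nu$, it has at most $\nu^3$ variables and at most $\nu^3$ equations.

If $w$ is a clique with $y_{r_0}(w)=y_0$, then unit point masses at $w_I$, $H_sw$, $P_w(b)$ and $y_r(w)$ solve the system with $\omega=1$. Equation (E5) holds by (4.3).

A *$\xi$-solution* of a linear system is a nonnegative vector that satisfies each equation to within $\xi$.

**Proposition 4.1 (Dispersion).** *Suppose that (4.4) holds and that no clique has $y_{r_0}(w)=y_0$. Then every $\xi$-solution of the pinned system satisfies*
$$
\mathbb E_r\|\pi_r\|^2\le\gamma\omega^2+\nu\xi^2. \tag{4.5}
$$

*Proof.* Every vector has mass at most $\bar\omega=\omega+\xi$.

*Step 1: from $\pi$ to $\kappa$.* Parseval's identity gives $\|\pi_r\|^2=\mathbb E_b(\sum_y\pi_r(y)\psi(by))^2$. By (E5) and (4.4),
$$
\mathbb E_r\|\pi_r\|^2\le8\,\mathbb E_b\|\kappa_b\|^2+8\bar\omega^2/K+2\xi^2. \tag{4.6}
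$$

*Step 2: from $\kappa$ to $\rho$.* Fix any $s$, and let $\rho_{s,b}$ be the image of $\rho_s$ under $u\mapsto P_u(b)$. Taking the image of a nonnegative measure cannot decrease its Euclidean norm. Since (E4) has $K^2$ coordinates, it gives $\|\kappa_b\|\le\|\rho_{s,b}\|+K\xi$. Also,
$$
\mathbb E_b\|\rho_{s,b}\|^2=\sum_{u,u'}\rho_s(u)\rho_s(u')\,\mathbb P_b\big[P_u(b)=P_{u'}(b)\big]\le\|\rho_s\|^2+2^{t-1}\bar\omega^2/K.
$$
Therefore, for every $s$,
$$
\mathbb E_b\|\kappa_b\|^2\le2\|\rho_s\|^2+2^t\bar\omega^2/K+2K^2\xi^2. \tag{4.7}
$$

*Step 3: choice of $s$.* For given $s$ and $I$, let $p_I(v)$ be the $\mu_I$-mass of the fiber $H_s^{-1}(v)$. Choose a heaviest atom in each nonempty fiber, and let $e_I(v)$ be the mass of the rest of the fiber. For an empty fiber put $e_I(v)=0$. Then
$$
p_I(v)e_I(v)\le p_I(v)^2-\sum_{H_s\sigma=v}\mu_I(\sigma)^2
=\sum_{\substack{\sigma\ne\sigma'\\H_s\sigma=H_s\sigma'=v}}\mu_I(\sigma)\mu_I(\sigma').
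$$
After summing over $v$, the average of the right side over $s$ is at most $\lambda\bar\omega^2/K$. We may thus fix $s$ with
$$
\sum_I\sum_vp_I(v)e_I(v)\le t^2\lambda\bar\omega^2/K. \tag{4.8}
$$

*Step 4: a heavy atom would give a clique.* We claim that
$$
\rho_s(u)\le2\xi+2\max_Ie_I(u_I)\qquad\text{for all }u\in U. \tag{4.9}
$$
Otherwise, write $\rho=\rho_s(u)$, so that $e_I(u_I)<\rho/2-\xi$ for every $I$. By (E3), $p_I(u_I)\ge\rho-\xi$. Hence each fiber is nonempty, and its chosen atom has mass greater than $\rho/2$.

Let $w_i$ be the chosen atom of the fiber of $u_i$. Let $(\sigma,\sigma')\in E_{ij}$ be the chosen atom of the fiber of $(u_i,u_j)$. The vertex $\sigma$ lies in the fiber of $u_i$, and (E2) gives
$$
\mu_i(\sigma)>\rho/2-\xi>e_i(u_i).
$$
This forces $\sigma=w_i$, and likewise $\sigma'=w_j$. Thus $w$ is a clique with $H_sw=u\in U$, contrary to the hypothesis. This proves (4.9).

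Multiply (4.9) by $\rho_s(u)$ and sum over $u$. Using (E3) and (4.8),
$$
\|\rho_s\|^2\le2\xi\bar\omega+2\sum_I\sum_v\big(p_I(v)+\xi\big)e_I(v)
\le\frac{2t^2\lambda\bar\omega^2}K+2(t^2+1)\xi\bar\omega.
$$
Now use $2\xi\bar\omega\le\bar\omega^2/K+K\xi^2$ and $t^2\le2^{t+1}\le2\lambda$, and substitute into (4.7) and (4.6). For an absolute constant $C_0$,
$$
\mathbb E_r\|\pi_r\|^2\le C_0\lambda^2\big(\omega^2/K+K^2\xi^2\big).
$$
This implies (4.5) for large $\nu$. ∎

**Remark 4.1.** There are $LK=K^2\lambda^5$ outputs, and the gap between a correct and an incorrect pin is $1/\gamma=K/\lambda^3$. This is the desired square-root relation. The auxiliary variables, however, far outnumber the outputs. The next section makes their contribution to the exponent small.

## 5. Amplification along the outputs

### 5.1. The polytope

A *letter* is a pair $(r,y)\in[L]\times\mathbb F$. For every word $h$ of length at most $k$, introduce a variable $z(h)\ge0$. Write $h(r,y)$ for $h$ followed by the letter $(r,y)$. Impose the following conditions.

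(T1) $z(\varnothing)=1$, and $\sum_yz((r,y))=z(\varnothing)$ for every $r$.

(T2) Each word $h$ with $1\le|h|<k$ has its own copy of the pinned system. Its pin is the first letter of $h$, its mass is $\omega=z(h)$, and its outputs are $\pi_r(y)=z(h(r,y))$.

(T3) $z(h)=z(h')$ whenever $|h|=k$ and $h'$ is a cyclic shift of $h$.

Let $\mathcal P$ be the set of nonnegative solutions, including the auxiliary variables. The mass equations show that every coordinate of a point of $\mathcal P$ is at most one.

There are at most $2(LK)^k$ words and at most $2(LK)^{k-1}$ copies of the pinned system. Thus the variables and the equations each number fewer than $M=\nu^4(LK)^k$. The auxiliary factor $\nu^3$ enters this count once, while the output factor $LK$ enters $k$ times.

Define
$$
\langle z,z'\rangle=L^{-k}\sum_{|h|=k}z(h)z'(h),\qquad\eta=8k\gamma^{k-1}.
$$
We have $\gamma^{k-1}\ge1/G$. Furthermore, (4.1) and (4.2) give
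$$
\frac1{8\eta}\ge\frac{G}{64kK\lambda^{3k}}\ge G^{1-4/B}\ge G^{(2+9/B)(1/2-\varepsilon)}\ge M^{1/2-\varepsilon}. \tag{5.1}
$$
The third inequality uses $B\ge5/\varepsilon$.

### 5.2. Graphs with at most one clique

Suppose that the graph has at most one clique. Call a letter $(r,y)$ *true* if a clique $w$ exists and $y=y_r(w)$. Call a word true if all its letters are true. All other letters and words are *false*.

If the clique exists, let $z^*$ be the indicator of the true words. Complete it by using the point-mass solution in each copy indexed by a true word, and zero in every other copy. Then $z^*\in\mathcal P$. Exactly $L^k$ words of length $k$ are true, so $\langle z^*,z^*\rangle=1$.

**Proposition 5.1 (Amplified dispersion).** *Suppose that (4.4) holds and that the graph has at most one clique. Every $(1/M)$-solution $z$ of (T1)–(T3) satisfies*
$$
L^{-k}\sum_{|h|=k,\ h\text{ false}}z(h)^2\le\eta. \tag{5.2}
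$$
*If the clique exists, then for every such $z$ and every $z'\in\mathcal P$,*
$$
\langle z,z'\rangle\le\langle z,z^*\rangle+\eta. \tag{5.3}
$$

*Proof.* Put $\xi=1/M$. Let $c_j$ be $L^{-j}$ times the sum of $z(h)^2$ over the words of length $j$ whose first letter is false. By (T1), $c_1\le(1+2\xi)^2\le2$.

For $1\le j<k$, Proposition 4.1 applies to the copy attached to each of these words. There are at most $(LK)^j$ of them, so
$$
c_{j+1}\le\gamma c_j+K^j\nu\xi^2.
$$
By (4.2), $kG\nu\xi^2\le1/G\le\gamma^{k-1}$. Hence $c_k\le3\gamma^{k-1}$.

Every false word has a cyclic shift that begins with a false letter. Summing over the $k$ shifts and using (T3), we bound the left side of (5.2) by
$$
k\,(2c_k+2G\xi^2)\le8k\gamma^{k-1}=\eta.
$$

For (5.3), split the inner product into true and false words. The true words contribute at most $\langle z,z^*\rangle$, because $z\ge0$ and $z'\le1$. The false words contribute at most $\eta$, by Cauchy–Schwarz and (5.2) applied to both $z$ and $z'$. ∎

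Inequality (5.3) says that the single decision $z^*$ is nearly optimal against every admissible objective $z$. This is the property that makes the minimax regret small.

## 6. Inapproximability of minimax regret

### 6.1. The portfolio instance

Pad the variables of $\mathcal P$ with unconstrained nonnegative slack variables until there are exactly $M$. We represent a vector $z$ by the weights $q=z/M$.

Write $z(\varnothing)=1$ as $q(\varnothing)-\mathbf 1^\top q/M=0$. All other equations are already homogeneous. Collect the equations in a matrix $C$, and append one zero row. The result has $J\le M$ rows and entries in $[-1,1]$.

The market has $M$ *trading assets*, indexed by the variables, and $J$ *audit assets*, indexed by the rows of $C$. The feasible set is
$$
\mathcal X=\{(x,x')\in\Delta_{M+J}:Cx=0\}.
$$
Engine $m$ has a single scenario, specified by its losses:

- trading asset $m$ has loss $-1$ if $m$ is a word of length $k$;
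- every other trading loss is zero;
- audit asset $j$ has loss $C_{jm}$.

The ES of a constant loss equals that loss at every level $\alpha$. With $c=L^k/M^2$, we obtain
$$
f_q(x,x')=-c\,\langle Mq,Mx\rangle+x'^\top Cq. \tag{6.1}
$$

Take the pure audit assets as the audit portfolios, and put $\hat\theta=0$. Then $A=C$. The zero row ensures that $\|Cq\|_\infty\le\tau$ on $\mathcal Q_\tau$. We record three consequences.

(a) If $q\in\mathcal Q_{M^{-2}}$, then $Mq$ is a $(1/M)$-solution of (T1)–(T3).

(b) Every point of $\mathcal P$ yields a point of $\mathcal Q_0$, after a slack variable is used to bring its total mass to $M$.

(c) If $\mathcal P\ne\emptyset$ and $(x,x')\in\mathcal X$, then, apart from slack coordinates, $Mx=\beta z'$ for some $z'\in\mathcal P$ and $\beta=\mathbf 1^\top x\in[0,1]$.

**Lemma 6.1 (Regret gap).** *Suppose that (4.4) holds and that $\mathcal P\ne\emptyset$. Let $(x,x')\in\mathcal X$, and put $\hat z=Mx$.*

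*(i) If the graph has no clique, then $\langle\hat z,\hat z\rangle\le1/8$.*

*(ii) If the graph has exactly one clique and $F_0(x,x')\le M^{1/2-\varepsilon}V_{M^{-2}}$, then $\langle\hat z,\hat z\rangle\ge9/16$.*

*Proof.* In case (i), every word of length $k$ is false. Thus (c), (5.2) and (5.1) give $\langle\hat z,\hat z\rangle\le\eta\le1/8$.

In case (ii), let $q^*\in\mathcal Q_0$ represent $z^*$, and consider the feasible portfolio $(q^*,0)$. Take any $q\in\mathcal Q_{M^{-2}}$. By (a), (c), (5.3) and (6.1),
$$
\min_{\mathcal X}f_q\ge-c\big(\langle Mq,z^*\rangle+\eta\big)-M^{-2}=f_q(q^*,0)-c\eta-M^{-2}.
$$
Since $L^k\ge G$ and $\eta\ge1/G$, we have $M^{-2}\le c\eta$. Hence
$$
V_{M^{-2}}\le F_{M^{-2}}(q^*,0)\le2c\eta. \tag{6.2}
$$
On the other hand, $Cq^*=0$ and $f_{q^*}(q^*,0)=-c$. Using (5.1),
$$
c\big(1-\langle z^*,\hat z\rangle\big)\le r_{q^*}(x,x')\le F_0(x,x')\le2c\eta M^{1/2-\varepsilon}\le c/4.
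$$
Thus $\langle z^*,\hat z\rangle\ge3/4$. Since $\langle z^*,z^*\rangle=1$, Cauchy–Schwarz proves (ii). ∎

### 6.2. Main theorem

**Theorem 6.1 (Matching lower bound).** *Fix $\varepsilon\in(0,1/2)$ and the ES level $\alpha$. Under Assumption 2.1, no randomized polynomial-time algorithm returns, on every instance with $\mathcal Q_0\ne\emptyset$ and with probability at least $2/3$, a feasible portfolio $\hat x$ satisfying*
$$
\boxed{F_0(\hat x)\le M^{1/2-\varepsilon}\,V_{M^{-2}}.} \tag{6.3}
$$
*This holds even if every engine has one scenario, all returns lie in $[-1,1]$, $\hat\theta=0$, $n\le2M$, and $J\le M$. In particular, ratio $M^{1/2-\varepsilon}$ is unattainable in randomized polynomial time at any prescribed tolerance $\tau\in[0,M^{-2}]$.*

*Proof.* Suppose that such an algorithm exists. We use it to decide Clique.

First we isolate a clique. For each part independently, choose $j$ uniformly from $\{0,\dots,\lambda+1\}$, and retain each vertex of that part independently with probability $2^{-j}$.

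To analyze this step, expose the parts in order. Suppose that $d\ge1$ vertices of the current part belong to cliques that have survived so far. One choice of $j$ satisfies $2d\le2^j<4d$. For that choice, exactly one of these vertices is retained with probability
$$
d2^{-j}(1-2^{-j})^{d-1}\ge\tfrac14\cdot\tfrac12.
$$
If this happens in every part, exactly one clique remains. Thus a graph with a clique retains exactly one with probability at least $(8(\lambda+2))^{-t}$. A graph without a clique acquires none.

A *trial* performs this deletion, samples $a_1,\dots,a_L$, and builds the portfolio instance. It rejects if $\mathcal P$ is empty, which is tested by linear programming. Otherwise it runs the assumed algorithm. It accepts if the output is feasible and its trading part $x$ satisfies $\langle Mx,Mx\rangle\ge1/2$.

If the original graph has no clique, Lemmas 4.1 and 6.1 show that a trial accepts with probability at most $\nu^{-2}$. If it has a clique, they show that a trial accepts with probability at least
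$$
\tfrac23(1-\nu^{-2})\big(8(\lambda+2)\big)^{-t}\ge2/\nu
$$
for large $\nu$.

Run $\nu$ independent trials, and accept if any trial accepts. The error probability is below $1/3$. By (4.2), the total time is $\nu^{O(1)}$, with an exponent that depends on $\varepsilon$ and on the assumed algorithm but not on $t$. Together with exhaustive search on small graphs, this contradicts Assumption 2.1.

Finally, if $0\le\tau\le M^{-2}$, then $F_0\le F_\tau$ and $V_\tau\le V_{M^{-2}}$. An algorithm with ratio $M^{1/2-\varepsilon}$ at tolerance $\tau$ would therefore satisfy (6.3). ∎

### 6.3. Min-max regret linear programming

Let $\mathcal X,\mathcal U\subset\mathbb R^n$ be nonempty rational polytopes given by inequalities. The min-max regret linear program is
$$
\min_{x\in\mathcal X}\ \max_{u\in\mathcal U}\Big\{u^\top x-\min_{y\in\mathcal X}u^\top y\Big\}.
$$

**Corollary 6.2.** *This problem has a deterministic polynomial-time algorithm with ratio $1+\sqrt{n+2}$. Under Assumption 2.1, it has no randomized polynomial-time algorithm with ratio $n^{1/2-\varepsilon}$ for any fixed $\varepsilon\in(0,1/2)$.*

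*Proof.* Enclose $\mathcal U$ in a rational simplex, and treat the $n+1$ vertices of that simplex as linear engines. In barycentric coordinates, $\mathcal U$ is a polytope in $\Delta_{n+1}$. The argument of Section 3 applies without change.

For the lower bound, use the construction with parameter $\varepsilon/2$. Let $\Pi$ be the diagonal projection onto the words of length $k$. Take the decisions $(x,\Pi x)$ with $x\in\mathcal Q_0$, and the costs $(0,-q)$ with $q\in\mathcal Q_0$. This is an instance with $n=2M$ variables.

For $q\in\mathcal Q_0$, audit assets have zero loss and trading portfolios have nonpositive loss. Hence the worst-case regret of $(x,\Pi x)$ equals $F_0(x,0)$, and (6.2) bounds the optimum by $2c\eta$. For large $M$, we have $(2M)^{1/2-\varepsilon}\le M^{1/2-\varepsilon/2}$. The proofs of Lemma 6.1 and Theorem 6.1 now apply. ∎

## 7. Extensions, limitations, and conclusion

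### 7.1. Validation length and margin

In the hard instances that contain a clique, $q^*$ reproduces the audit estimates exactly. The difficulty therefore does not come from a model class that barely passes validation. For fixed confidence levels and $\delta=0$, Fan's radius reaches the tolerance $M^{-2}$ with $O(M^4\log M)$ observations. The lower bound thus applies within the range of polynomial validation lengths.

### 7.2. Scope of the guarantee

Theorem 6.1 concerns the minimax criterion. It does not obstruct Fan's certificate for true regret. On the validation event, Fan's Lemma 3.1 and Theorem 5.1 bound true regret by $r_q(x)+\Gamma_T$ for any accepted $q$, where $\Gamma_T$ is the total validation error. The portfolio of Theorem 3.1 therefore has true regret at most $V_\tau+\Gamma_T$ on that event.

The lower bound is conditional and holds in the worst case. We do not prove NP-hardness at this ratio, and we do not determine factors of order $M^{o(1)}$. The construction uses linear side constraints on portfolios and a highly asymmetric acceptance set. Structured families, such as centrally symmetric sets, admit better ratios.

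### 7.3. Conclusion

Extreme-point enumeration can be avoided at the cost of a factor $1+\sqrt{M+1}$ in worst-case regret. Under randomized ETH, no polynomial-time method improves the exponent, even for linear engines that are given explicitly. Better general guarantees must therefore rest on additional structure in the engines, the feasible set, or the audit design.

## References

Aissi, H., Bazgan, C., Vanderpooten, D., 2009. Min-max and min-max regret versions of combinatorial optimization problems: A survey. *European Journal of Operational Research* 197, 427–438.

arXiv:2612.24935, 2026. Inapproximability of minmax regret optimization problems with interval costs. Preprint.

Averbakh, I., Lebedev, V., 2005. On the complexity of minmax regret linear programming. *European Journal of Operational Research* 160, 227–231.

Barvinok, A., 2012. Approximations of convex bodies by polytopes and by projections of spectrahedra. arXiv:1204.0471.

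Bellare, M., Rogaway, P., 1995. The complexity of approximating a nonlinear program. *Mathematical Programming* 69, 429–441.

Ben-Tal, A., El Housni, O., Goyal, V., 2020. A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization. *Mathematical Programming* 182, 57–102.

Chen, J., Huang, X., Kanj, I.A., Xia, G., 2006. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72, 1346–1367.

Conde, E., 2012. On a constant factor approximation for minmax regret problems using a symmetry point scenario. *European Journal of Operational Research* 219, 452–457.

Fan, Z., n.d. Validation-calibrated risk-function ambiguity for minimax-regret portfolio optimization. Preprint.

Foucart, S., Rauhut, H., 2013. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

Gabidulin, E.M., 1985. Theory of codes with maximum rank distance. *Problems of Information Transmission* 21, 1–12.

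Grötschel, M., Lovász, L., Schrijver, A., 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Huang, D., Zhu, S., Fabozzi, F.J., Fukushima, M., 2010. Portfolio selection under distributional uncertainty: A relative robust CVaR approach. *European Journal of Operational Research* 203, 185–194.

Karthik C. S., Laekhanukit, B., Manurangsi, P., 2019. On the parameterized complexity of approximating dominating set. *Journal of the ACM* 66, Article 33.

Kasperski, A., Zieliński, P., 2006. An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Information Processing Letters* 97, 177–180.

Kiefer, J., Wolfowitz, J., 1960. The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12, 363–366.

Knauer, C., König, S., Werner, D., 2015. Fixed-parameter complexity and approximability of norm maximization. *Discrete & Computational Geometry* 53, 276–295.

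Lin, B., 2021. Constant approximating $k$-clique is W[1]-hard, in: *Proceedings of the 53rd ACM Symposium on Theory of Computing*.

Mastin, A., Jaillet, P., Chin, S., 2015. Randomized minmax regret for combinatorial optimization under uncertainty, in: *Algorithms and Computation (ISAAC)*. arXiv:1401.7043.

Rockafellar, R.T., Uryasev, S., 2002. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance* 26, 1443–1471.

Rudelson, M., Vershynin, R., 2008. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics* 61, 1025–1045.

Sherali, H.D., Adams, W.P., 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* 3, 411–430.

Valiant, L.G., Vazirani, V.V., 1986. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47, 85–93.
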